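\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sign}{\operatorname{sign}}

\title{Settling the 200-Euro Conjecture through\\ Diagonal Compensation and Sign Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A real square matrix $A$ is sign-real expansive if $|Ax|\ge|x|$ holds entrywise for some nonzero real vector $x$.
The 200-Euro conjecture, which strengthens Rump's 100-Euro conjecture of 1997, states that a matrix of order $n\ge2$ is expansive whenever all of its rows have Euclidean norm at least $\sqrt{n-1}$.
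We prove this conjecture and solve the corresponding problem for unequal rows: lower bounds $R_1,\dots,R_n$ on the row norms force expansivity if and only if $\min_iR_i\ge1$ and $\sum_i(1+R_i^2)^{-1}\le1$.
The proof splits each coordinate of $Ax$ exactly into a compensated energy term and an interference residual.
Sign selection makes all residuals nonnegative, and a scaling derived from second moments controls the energy terms.
We also classify the extremal matrices, replace the dimension by a sparsity parameter, lower the constant in the 100-Euro inequality from $n$ to $\sqrt{n(n-1)}$, and obtain a sharp bound on the distance to singularity under diagonal perturbations.
\end{abstract}

\section{Introduction}

A basic question in numerical analysis and robust control is how large the individual entries of a perturbation must be before a linear system becomes singular~\citep{demmel1992,rump1999}.
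For real diagonal perturbations, the answer is the reciprocal of Rump's sign-real spectral radius
\begin{align}
\label{eq:xi}
\xi(A)=\max\{t\ge0:\ |Ax|\ge t|x|\ \text{for some }x\in\R^n\setminus\{0\}\},
\end{align}
where absolute values and inequalities are entrywise.
A matrix with $\xi(A)\ge1$ is called \emph{sign-real expansive}~\citep{bunger2024}, or simply expansive.
Computing $\xi(A)$ is NP-hard~\citep{rump1997}, and lower bounds are difficult because one vector must avoid cancellation in all $n$ rows at once.

Two conjectures predict that large rows suffice, whatever the signs of their entries.
Rump's \emph{100-Euro conjecture} states that rows of $\ell_1$ norm $n$ force expansivity~\citep{rump1997}.
It was proved by \citet{zhang2026} using Ball's plank theorem.
The stronger \emph{200-Euro conjecture}, due to B\"unger~\citep[see][]{zhang2026,bunger2024}, states that for $n\ge2$ and a matrix with rows $a_1,\dots,a_n$,
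\begin{align}
\label{eq:conjecture}
\|a_i\|_2\ge\sqrt{n-1}\quad\text{for all }i
\qquad\Longrightarrow\qquad
\xi(A)\ge1.
\end{align}
To our knowledge, this conjecture has remained open.
The general bounds that we know of require a row norm of $n$ or of $(3+2\sqrt2)\sqrt n$.

We prove Eq.~\eqref{eq:conjecture} by an argument that has parallels in the quantization analysis of \citet{narita2026}.
They decompose an error exactly, remove one part by compensation, and control the remainder by sign selection and by a diagonal scaling based on second moments.
We apply three loosely analogous operations to the construction of $x$, with one reversal.
In quantization, the signs are selected to suppress interference between channels.
Here they are selected to make the interference constructive in every row.

We obtain the following results.
\begin{itemize}
\item An exact decomposition of $Ax$ gives a row-by-row criterion for expansivity (Theorem~\ref{thm:decomposition}).
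\item We determine all lists of Euclidean row norms that force expansivity (Theorem~\ref{thm:profile}). The case of equal norms is the 200-Euro conjecture. We also identify the extremal matrices (Theorem~\ref{thm:extremal}).
\item We prove a sharp scale-invariant bound in which sparsity replaces dimension, and deduce a stronger form of the 100-Euro inequality (Theorem~\ref{thm:moments}).
\item We bound the diagonal distance to singularity sharply in terms of the orthogonal residuals of the columns (Corollary~\ref{cor:distance}), and compute an approximate witness for Eq.~\eqref{eq:conjecture} with polynomially many operations (Proposition~\ref{prop:algorithm}).
\end{itemize}

\section{Related Work}

\paragraph{Lower bounds for the sign-real spectral radius.}
\citet{rump1997} introduced $\xi$ as an extension of the Perron root to matrices with entries of both signs.
His cycle bound states that $(3+2\sqrt2)\,\xi(A)\ge|a_{i_1i_2}a_{i_2i_3}\cdots a_{i_ki_1}|^{1/k}$ for distinct indices $i_1,\dots,i_k$~\citep{rump1997,rump1999}.
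Following the largest entry of each row produces a cycle, so rows of norm $(3+2\sqrt2)\sqrt n$ force expansivity.
The skew-symmetric example showing that $\sqrt{n-1}$ cannot be lowered is also due to Rump.
\citet{bunger2024} study the set of expansive matrices.
The theorem of \citet{zhang2026} is equivalent to $\rho(|A|)\le n\,\xi(A)$, where $\rho$ is the spectral radius, and it implies that rows of Euclidean norm $n$ suffice.

\paragraph{Sign selection and scaling.}
The observation that maximizing the length of a signed sum makes every interference term nonnegative is the lemma of \citet{bang1951}.
\citet{ball1991} combines this lemma with a reweighting to prove the plank theorem for symmetric bodies, and \citet{nazarov1998} uses a nonlinear version for the coefficient problem.
Those results find a point of a prescribed body that avoids prescribed planks, whereas in Eq.~\eqref{eq:xi} the required margin $|x_i|$ depends on the point.
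We handle this dependence by taking the weights from a stationary distribution and by modifying the diagonal before selecting the signs.
The pairing of sign selection with $L_2$ scaling is suggested by \citet{narita2026}.
Their paper does not consider expansivity, and our proofs do not invoke its theorems.

\section{Problem Setting}
\label{sec:setting}

This section records the elementary properties of $\xi$ and defines the vectors among which we look for a witness.

\subsection{Sign-Real Expansivity}
\label{sec:basic}

Throughout, $A=(a_{ij})\in\R^{n\times n}$, and $A\circ A=(a_{ij}^2)$ is its entrywise square.
A \emph{sign matrix} is a diagonal matrix with diagonal entries $\pm1$.
By compactness of the unit sphere, the maximum in Eq.~\eqref{eq:xi} is attained and the set of expansive matrices is closed.
For $t>0$,
\begin{align}
\label{eq:determinant}
\xi(A)\ge t
\quad\Longleftrightarrow\quad
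\det(I-ZA)=0\ \text{ for some real diagonal $Z$ with }\|Z\|_2\le1/t,
\end{align}
because both sides say that $x=ZAx$ for such a $Z$ and some $x\ne0$.

Changing variables in Eq.~\eqref{eq:xi} shows that $\xi$ is invariant under multiplication by sign matrices on either side, under permutation similarity, and under $A\mapsto\Lambda^{-1}A\Lambda$ for positive diagonal $\Lambda$.
Also, $\xi(tA)=|t|\,\xi(A)$.
Extending a vector by zeros gives $\xi(A_J)\le\xi(A)$ for every principal submatrix $A_J$, and in particular $\xi(A)\ge|a_{ii}|$.

The extremal examples are built from
\begin{align}
T_n=\bigl(\sign(j-i)\bigr)_{i,j=1}^n,
\end{align}
whose rows have norm $\sqrt{n-1}$.
It satisfies $\xi(T_n)=1$ for $n\ge2$ (Lemma~\ref{lem:tournament}).

\subsection{Signed Sums of Compensated Rows}
\label{sec:signed_sums}

Let $\beta_i=\sum_{j\ne i}a_{ij}^2$ be the off-diagonal energy of row $i$.
We call positive numbers $\alpha_1,\dots,\alpha_n$ \emph{admissible} for $A$ if there are positive numbers $v_1,\dots,v_n$ with
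\begin{align}
\label{eq:admissible}
\sum_{j\ne i}|a_{ij}|\,v_j\le\alpha_iv_i\qquad\text{for all }i.
\end{align}
Given admissible numbers, we split off part of the diagonal:
\begin{align}
\label{eq:compensation}
A=B+\diag(c_1,\dots,c_n),
\qquad
c_i=\frac{a_{ii}}{1+\alpha_i}.
\end{align}
We call this step \emph{diagonal compensation} and denote the rows of $B$ by $b_1,\dots,b_n$.
For weights $\theta_j\ge0$ and signs $\eps_j\in\{\pm1\}$, our candidate witness is
\begin{align}
\label{eq:candidate}
x=\sum_{j=1}^n\eps_j\theta_jb_j.
\end{align}

\section{Decomposition and Sharp Bounds for Expansivity}
\label{sec:main}

All of our bounds come from one decomposition of $Ax$.
We state it first and then apply it with different choices of scaling.

\subsection{Exact Decomposition and Expansivity Criterion}

\begin{theorem}[Exact decomposition and expansivity criterion]
\label{thm:decomposition}
Let $\alpha_1,\dots,\alpha_n$ be admissible for $A$, and let $x$ be given by Eq.~\eqref{eq:candidate}.
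For every $i$ with $\theta_i>0$,
\begin{align}
\label{eq:input}
\eps_ix_i&=\alpha_i\theta_i\,(c_i+w_i),\\
\label{eq:output}
\eps_i(Ax)_i&=\alpha_i\theta_i\,(K_i+c_iw_i)+\mathcal I_i,
\end{align}
where
\begin{align}
\label{eq:quantities}
K_i=\frac{\beta_i}{\alpha_i}+\frac{a_{ii}^2}{1+\alpha_i},
\qquad
w_i=\frac{\eps_i}{\alpha_i\theta_i}\sum_{j\ne i}\eps_j\theta_ja_{ji},
\qquad
\mathcal I_i=\eps_i\sum_{j\ne i}\eps_j\theta_j\langle b_i,b_j\rangle.
\end{align}
Moreover, if $K_i\ge1$ for all $i$, then $A$ is expansive.
\end{theorem}

See Appendix~\ref{app:decomposition} for the proof.

The first term in Eq.~\eqref{eq:output} is the \emph{compensated energy}, and $\mathcal I_i$ is the \emph{interference residual}.
Each choice in the construction has its own task.
The weights ensure $|w_i|\le1$ for every sign pattern, and the signs ensure $\mathcal I_i\ge0$.
The compensation makes the same number $c_i$ appear in both identities.
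The comparison of $|(Ax)_i|$ with $|x_i|$ then reduces to the inequality $1+cw\ge|c+w|$ for $c,w\in[-1,1]$.

\subsection{Row Norms That Force Expansivity}

Choosing $v_i=(1+R_i^2)^{-1/2}$ in Eq.~\eqref{eq:admissible} leads to our main result.

\begin{theorem}[Sharp row-norm condition]
\label{thm:profile}
For $R_1,\dots,R_n\ge0$, the following are equivalent.
\begin{enumerate}
\item[(a)] Every $A\in\R^{n\times n}$ with $\|a_i\|_2\ge R_i$ for all $i$ is expansive.
\item[(b)] $\displaystyle\min_iR_i\ge1$ and $\displaystyle\sum_{i=1}^n\frac1{1+R_i^2}\le1$.
\end{enumerate}
In particular, the 200-Euro conjecture holds for every $n\ge2$, and its constant $\sqrt{n-1}$ is optimal.
\end{theorem}

See Appendix~\ref{app:profile} for the proof.

Condition (b) says exactly how far long rows can make up for short ones.
For example, row norms $(1,\sqrt3,\sqrt3)$ force a $3\times3$ matrix to be expansive, although the first row is below the threshold $\sqrt2$ of the conjecture.
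When all $R_i$ exceed one, the matrices on the boundary of the condition are essentially unique.

\begin{theorem}[Extremal matrices]
\label{thm:extremal}
Let $R_i>1$ satisfy $\sum_i(1+R_i^2)^{-1}=1$, and put $\Lambda=\diag\bigl((1+R_i^2)^{-1/2}\bigr)$.
Suppose that $\|a_i\|_2\ge R_i$ for all $i$.
Then $\xi(A)=1$ if and only if
\begin{align}
A=\Lambda^{-1}S_1\,\Pi\,T_n\,\Pi^\top S_2\,\Lambda
\end{align}
for some sign matrices $S_1,S_2$ and some permutation matrix $\Pi$.
\end{theorem}

See Appendix~\ref{app:extremal} for the proof.

Thus, for $n\ge3$, equality holds in the conclusion of Eq.~\eqref{eq:conjecture} only for $T_n$, up to signs and a relabeling of the coordinates.

\subsection{Scale-Invariant Bounds from $L_2$ Scaling}

Row norms change under diagonal similarity, but $\xi$ does not.
For irreducible $A$, scaling by the square root of the Perron vector of $A\circ A$ gives every row the same energy $\rho(A\circ A)$.
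Combining this scaling with Theorem~\ref{thm:decomposition} gives bounds that do not involve the dimension.

\begin{theorem}[Second-moment bounds]
\label{thm:moments}
Let $\Gamma$ be the zero-one matrix with $\Gamma_{ij}=1$ exactly when $i\ne j$ and $a_{ij}\ne0$, and let $\kappa=\max\{1,\rho(\Gamma)\}$.
Then
\begin{align}
\label{eq:moment1}
\rho(A\circ A)&\le\kappa\,\xi(A)^2,\\
\label{eq:moment2}
\rho(|A|)&\le\sqrt{\kappa(\kappa+1)}\;\xi(A),\\
\label{eq:moment3}
\rho(A\circ A)&\le\rho(|A|)\,\xi(A).
\end{align}
\end{theorem}

See Appendix~\ref{app:moments} for the proof.

If every row has at most $k\ge1$ nonzero off-diagonal entries, then $\kappa\le k$.
For such a matrix, rows of norm at least $\sqrt k$ therefore force expansivity, and $T_{k+1}$ shows that this is sharp for every $k$.
Taking $k=n-1$ in Eq.~\eqref{eq:moment2} gives $\rho(|A|)\le\sqrt{n(n-1)}\,\xi(A)$, which improves the 100-Euro inequality.
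The matrix $T_n$ shows that this last constant cannot be lowered below $n-1$.

\subsection{Distance to Singularity and Orthogonal Residuals}

For a nonsingular $M\in\R^{n\times n}$, let $\delta_i$ be the distance from column $i$ to the span of the other columns.
It is the length of the orthogonal residual left after those columns have compensated for column $i$ by least squares.
An unrestricted change of that size in column $i$ makes $M$ singular.
Theorem~\ref{thm:profile} determines the worst-case cost when only the diagonal may change.

\begin{corollary}[Diagonal distance to singularity]
\label{cor:distance}
Let $t_*$ be the least $t\ge\max_i\delta_i$ such that
\begin{align}
\sum_{i=1}^n\frac{\delta_i^2}{t^2+\delta_i^2}\le1.
\end{align}
Then $M-\Delta$ is singular for some real diagonal $\Delta$ with $\|\Delta\|_2\le t_*$.
For every list of positive numbers $\delta_1,\dots,\delta_n$, no smaller bound holds for all matrices with these residuals.
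\end{corollary}

See Appendix~\ref{app:distance} for the proof.

In particular, $t_*\le(\sum_i\delta_i^2)^{1/2}$, and $t_*\le\sqrt{n-1}\,\max_i\delta_i$ for $n\ge2$.

\subsection{From Existence to Computation}

The proof of Theorem~\ref{thm:decomposition} needs only a locally optimal sign pattern.
If we give up a small factor, local search finds a suitable pattern in polynomially many steps.
Let $A$ satisfy the hypothesis of Eq.~\eqref{eq:conjecture}, and fix $\eta\in(0,1]$.

\paragraph{Compensation.}
Rescale each row of $A$ to have norm $(1+\eta)^2\sqrt{n-1}$, and call the result $A'$.
If $|a'_{ii}|\ge1$ for some $i$, return the coordinate vector $e_i$.
Otherwise, form the quantities of Section~\ref{sec:signed_sums} for $A'$, with $\alpha_i=(1+\eta)\sqrt{(n-1)\beta_i}$.

\paragraph{Weighting.}
Form the matrix with zero diagonal and off-diagonal entries $|a'_{ij}|/\alpha_i$.
In each row, add the same amount to all entries so that the row sums to one.
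Compute the stationary distribution $\pi$ of this stochastic matrix, and put $\theta_i=\pi_i/\alpha_i$.

\paragraph{Sign selection.}
Start from any signs.
While some $i$ has $\mathcal I_i<-\eta\pi_i$, flip $\eps_i$.
Return the vector in Eq.~\eqref{eq:candidate}.

\begin{proposition}[Computing a witness]
\label{prop:algorithm}
This procedure stops after at most $32n^3\eta^{-3}$ flips and returns $x\ne0$ with $|Ax|\ge(1+\eta)^{-2}|x|$.
\end{proposition}

See Appendix~\ref{app:algorithm} for the proof.

In exact arithmetic with square roots, the preprocessing costs $O(n^3)$ operations.
Each flip costs $O(n)$ operations once $BB^\top$ is stored.

\section{Examples}

\paragraph{Effect of compensation.}
The matrix
\begin{align}
A=\frac1{\sqrt2}\begin{pmatrix}1&1\\-1&1\end{pmatrix}
\end{align}
meets the hypothesis of Eq.~\eqref{eq:conjecture} with equality.
The numbers $\alpha_1=\alpha_2=1/\sqrt2$ are admissible, and the proof assigns equal weights to the two rows.
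Without compensation, each signed sum $\pm a_1\pm a_2$ has a coordinate of magnitude $\sqrt2$ and is mapped to $(\pm1,\pm1)$, so it certifies only $\xi(A)\ge1/\sqrt2$.
With compensation, $c_1=c_2=\sqrt2-1$ and
\begin{align}
x=b_1+b_2=(1-\sqrt2,\,1),
\qquad
Ax=(\sqrt2-1,\,1).
\end{align}
Since $A$ is orthogonal, this gives the exact value $\xi(A)=1$.
The same matrix attains equality in Eq.~\eqref{eq:moment2}.

\paragraph{Effect of sparsity.}
The inequality $|Ax|\le|A||x|$ gives the standard upper bound $\xi(A)\le\rho(|A|)$.
For a matrix with the sparsity pattern of a five-point stencil, $\kappa\le4$.
Theorem~\ref{thm:moments} then gives
\begin{align}
\frac{\rho(|A|)}{\sqrt{20}}\le\xi(A)\le\rho(|A|)
\qquad\text{and}\qquad
\xi(A)\ge\tfrac12\sqrt{\rho(A\circ A)},
\end{align}
for every grid size and every choice of signs.

\section{Conclusion}

We proved the 200-Euro conjecture and determined all lists of Euclidean row norms that force a real matrix to be sign-real expansive.
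The witness is a signed sum of rows whose diagonal entries have been adjusted, and an exact decomposition assigns separate roles to this adjustment, the weights, and the signs.
The same argument identifies the extremal matrices, gives sharp second-moment bounds for sparse matrices, and yields an algorithm.
We have not determined the best constant in the $\ell_1$ inequality $\rho(|A|)\le C_n\,\xi(A)$ for $n\ge3$.
Our results place it between $n-1$ and $\sqrt{n(n-1)}$.

\section*{AI Use Statement}
This paper was written by an AI system.
No proof or example relies on a computer calculation.

\appendix

\section{An Interference View of Sign Selection}
\label{app:interference}

The squared length of the vector in Eq.~\eqref{eq:candidate} is
\begin{align}
\|x\|_2^2
=
\underbrace{\sum_i\theta_i^2\|b_i\|_2^2}_{\text{row energy}}
+
\underbrace{\sum_{i\ne j}\eps_i\eps_j\theta_i\theta_j\langle b_i,b_j\rangle}_{\text{interference between rows}}.
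\end{align}
The first sum does not depend on the signs.
In the second sum, the terms involving a fixed index $i$ add up to $2\theta_i\mathcal I_i$, and flipping $\eps_i$ negates exactly these terms.
Hence the vector $x^{(i)}$ obtained by this flip satisfies
\begin{align}
\label{eq:flip}
\|x^{(i)}\|_2^2-\|x\|_2^2=-4\theta_i\mathcal I_i.
\end{align}
If the signs maximize $\|x\|_2^2$, then $\mathcal I_i\ge0$ for every $i$ with $\theta_i>0$.
This is the lemma of \citet{bang1951}.
Independent random signs would make each $\mathcal I_i$ vanish in expectation, which is insufficient here because all rows must satisfy their inequalities simultaneously.

\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:decomposition}}
\label{app:decomposition}

\begin{proof}
By Eq.~\eqref{eq:compensation}, the matrix $B$ agrees with $A$ off the diagonal, and
\begin{align}
b_{ii}=a_{ii}-c_i=\alpha_ic_i,
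\qquad
\|b_i\|_2^2=\beta_i+\alpha_i^2c_i^2.
\end{align}
Therefore
\begin{align}
\label{eq:coordinate}
x_i=\eps_i\theta_i\alpha_ic_i+\sum_{j\ne i}\eps_j\theta_ja_{ji},
\end{align}
which gives Eq.~\eqref{eq:input} when $\theta_i>0$.
Since $(Ax)_i=\langle b_i,x\rangle+c_ix_i$, we also have
\begin{align}
\eps_i(Ax)_i
&=\theta_i\|b_i\|_2^2+\mathcal I_i+c_i\alpha_i\theta_i(c_i+w_i)\\
&=\alpha_i\theta_i\left(\frac{\beta_i}{\alpha_i}+(1+\alpha_i)c_i^2+c_iw_i\right)+\mathcal I_i.
\end{align}
As $(1+\alpha_i)c_i^2=a_{ii}^2/(1+\alpha_i)$, this is Eq.~\eqref{eq:output}.

Now suppose that $K_i\ge1$ for all $i$.
If some $|a_{ii}|\ge1$, then $e_i$ is a witness.
We may thus assume $|a_{ii}|<1$, and hence $|c_i|<1$, for all $i$.

\paragraph{Choice of weights.}
Take $v$ as in Eq.~\eqref{eq:admissible}, and define
\begin{align}
N_{ii}=0,
\qquad
N_{ij}=\frac{|a_{ij}|v_j}{\alpha_iv_i}\quad(i\ne j).
\end{align}
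Each row of $N$ has sum at most one, so there is a row-stochastic matrix $P$ with $P\ge N$ entrywise.
Let $\pi$ be a probability vector with $\pi^\top P=\pi^\top$, and set $\theta_i=\pi_i/(\alpha_iv_i)$.
For every $i$,
\begin{align}
\label{eq:weights}
\sum_{j\ne i}\theta_j|a_{ji}|
=\frac1{v_i}\sum_j\pi_jN_{ji}
\le\frac{\pi_i}{v_i}
=\alpha_i\theta_i.
\end{align}
Consequently, for every sign pattern, $|w_i|\le1$ whenever $\theta_i>0$.
If $\theta_i=0$, then Eqs.~\eqref{eq:coordinate} and~\eqref{eq:weights} give $x_i=0$, so $|(Ax)_i|\ge|x_i|$ holds trivially.

\paragraph{Choice of signs.}
Choose the signs to maximize $\|x\|_2^2$, and let $\theta_i>0$.
By Eq.~\eqref{eq:flip}, $\mathcal I_i\ge0$.
Moreover, $1+c_iw_i>0$ and
\begin{align}
(1+c_iw_i)^2-(c_i+w_i)^2=(1-c_i^2)(1-w_i^2)\ge0.
\end{align}
Eqs.~\eqref{eq:input} and~\eqref{eq:output} now give
\begin{align}
\label{eq:final}
\eps_i(Ax)_i
\ge\alpha_i\theta_i(1+c_iw_i)
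\ge\alpha_i\theta_i|c_i+w_i|
=|x_i|.
\end{align}
Thus $|Ax|\ge|x|$.
At least one $\theta_i$ is positive, and for that index the first inequality in Eq.~\eqref{eq:final} gives $(Ax)_i\ne0$.
Hence $x\ne0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:profile}}
\label{app:profile}

We need a scalar inequality and the value of $\xi$ on Rump's example.

\begin{lemma}
\label{lem:scalar}
Let $m\ge1$, $\beta>0$, and $a\in\R$ satisfy $\beta+a^2\ge m$, and let $0<\alpha\le\sqrt{m\beta}$.
Then
\begin{align}
\frac\beta\alpha+\frac{a^2}{1+\alpha}\ge1.
\end{align}
If $m>1$, equality forces $a=0$ and $\alpha=\beta=m$.
\end{lemma}

\begin{proof}
The left side is strictly decreasing in $\alpha$.
It therefore suffices, for both claims, to treat $\alpha=\sqrt{m\beta}$.
Write $\beta=ms^2$ with $s>0$, so that $\alpha=ms$ and the left side equals $s+a^2/(1+ms)$.
If $s\ge1$, this is at least one, with equality only for $s=1$ and $a=0$.
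If $s<1$, we use $a^2\ge m(1-s^2)$ to obtain
\begin{align}
s+\frac{a^2}{1+ms}-1
\ge(1-s)\left(\frac{m(1+s)}{1+ms}-1\right)
=\frac{(1-s)(m-1)}{1+ms}.
\end{align}
The last expression is nonnegative, and it is positive when $m>1$.
\end{proof}

\begin{lemma}[\citealp{rump1997}]
\label{lem:tournament}
For $n\ge2$, we have $\xi(T_n)=1$.
\end{lemma}

\begin{proof}
The vector $e_1+e_2$ shows that $\xi(T_n)\ge1$.
Suppose that $|T_nx|\ge t|x|$ with $t>1$ and $x\ne0$.
For $0\le i\le n$, put $s_i=\sum_{j>i}x_j-\sum_{j\le i}x_j$.
Then
\begin{align}
s_{i-1}=(T_nx)_i+x_i,
\qquad
s_i=(T_nx)_i-x_i.
\end{align}
If $x_i=0$, then $s_{i-1}=s_i$.
If $x_i\ne0$, then $s_{i-1}s_i>0$.
Since $x\ne0$, all of $s_0,\dots,s_n$ are nonzero and have the same sign.
This contradicts $s_n=-s_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
We treat the two implications separately.

\paragraph{Sufficiency.}
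Assume (b), and let $\|a_i\|_2\ge R_i$ for all $i$.
If some $|a_{ii}|\ge1$, then $A$ is expansive.
Otherwise, $\beta_i\ge R_i^2-a_{ii}^2>0$ for all $i$.
Put $m_i=R_i^2$ and $v_i=(1+m_i)^{-1/2}$.
By (b), $\sum_{j\ne i}v_j^2\le1-v_i^2=m_iv_i^2$.
The Cauchy--Schwarz inequality gives
\begin{align}
\label{eq:cs}
\sum_{j\ne i}|a_{ij}|v_j
\le\sqrt{\beta_i}\,\Bigl(\sum_{j\ne i}v_j^2\Bigr)^{1/2}
\le\sqrt{m_i\beta_i}\;v_i.
\end{align}
Hence the numbers $\alpha_i=\sqrt{m_i\beta_i}$ are admissible.
Since $\beta_i+a_{ii}^2\ge m_i\ge1$, Lemma~\ref{lem:scalar} gives $K_i\ge1$, and Theorem~\ref{thm:decomposition} shows that $A$ is expansive.

\paragraph{Necessity.}
Assume that (b) fails.
We construct a nonexpansive matrix whose row norms are exactly $R_1,\dots,R_n$.

If $R_k<1$ for some $k$, take $a_i=R_ie_k$ for every $i$.
The $k$th inequality in $|Ax|\ge|x|$ forces $x_k=0$.
Then $Ax=0$, and so $x=0$.

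Otherwise, all $R_i\ge1$ and $\sum_i(1+R_i^2)^{-1}>1$, which implies $n\ge3$.
By continuity, there is $t\in(0,1)$ for which the numbers $p_i=t^2/(t^2+R_i^2)$ sum to one.
Define
\begin{align}
a_{ij}=t\,\sign(j-i)\sqrt{p_j/p_i}.
\end{align}
Then $\|a_i\|_2^2=t^2(1-p_i)/p_i=R_i^2$.
This matrix is obtained from $tT_n$ by a positive diagonal similarity, so $\xi(A)=t<1$ by Lemma~\ref{lem:tournament}.

Finally, for $n\ge2$ and $R_1=\dots=R_n=R$, condition (b) is equivalent to $R\ge\sqrt{n-1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:extremal}}
\label{app:extremal}

\begin{proof}
Matrices of the stated form have $\xi(A)=1$, by Lemma~\ref{lem:tournament} and the invariances in Section~\ref{sec:basic}.
Conversely, assume $\xi(A)=1$.

\paragraph{Magnitudes of the entries.}
Since $|a_{ii}|\le\xi(A)=1<R_i$, every $\beta_i$ is positive.
Put $m_i=R_i^2$ and $v_i=(1+m_i)^{-1/2}$, and define
\begin{align}
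\label{eq:exact_alpha}
\alpha_i=\frac1{v_i}\sum_{j\ne i}|a_{ij}|v_j>0.
\end{align}
Eq.~\eqref{eq:cs} and Lemma~\ref{lem:scalar} give $K_i\ge1$.
Call row $i$ \emph{tight} if $K_i=1$.
For a tight row, Lemma~\ref{lem:scalar} gives $a_{ii}=0$ and $\alpha_i=\beta_i=m_i$.
Equality then holds in Eq.~\eqref{eq:cs}, so $(|a_{ij}|)_{j\ne i}$ is proportional to $(v_j)_{j\ne i}$.
Since $\sum_{j\ne i}v_j^2=m_iv_i^2$ and $\beta_i=m_i$, we obtain
\begin{align}
\label{eq:tight}
|a_{ij}|=v_j/v_i\qquad(j\ne i).
\end{align}

Suppose that some row $k$ is not tight.
Decrease $v_k$ slightly and recompute the $\alpha_i$ from Eq.~\eqref{eq:exact_alpha}.
Rows that were not tight still have $K_i>1$, by continuity.
In a tight row, $a_{ik}\ne0$ by Eq.~\eqref{eq:tight}, so $\alpha_i$ strictly decreases and $K_i$ becomes larger than one.
All inequalities are now strict.
For $t>1$ sufficiently close to one, Theorem~\ref{thm:decomposition} therefore applies to $A/t$ with the admissible numbers $\alpha_i/t$.
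This gives $\xi(A)\ge t>1$, a contradiction.

Thus every row is tight.
The matrix $C=\Lambda A\Lambda^{-1}$ has zero diagonal, off-diagonal entries $\pm1$, and $\xi(C)=1$.

\paragraph{Signs of the entries.}
Consider the polynomial
\begin{align}
f(z)=\det\bigl(I-\diag(z)C\bigr)
=\sum_{J\subseteq\{1,\dots,n\}}(-1)^{|J|}\det(C_J)\prod_{j\in J}z_j.
\end{align}
By Eq.~\eqref{eq:determinant}, it has no zero in $(-1,1)^n$.
Since $f(0)=1$, it is nonnegative on $[-1,1]^n$.
Hence $2^{-n}f$ is a probability distribution on $\{\pm1\}^n$, and under this distribution
\begin{align}
\mathbb E\prod_{j\in J}z_j=(-1)^{|J|}\det(C_J).
\end{align}
For $i\ne j$, we get $\mathbb E[z_iz_j]=-C_{ij}C_{ji}\in\{\pm1\}$, so $z_iz_j$ is almost surely constant.
The distribution is therefore supported in $\{s,-s\}$ for some sign vector $s$, and $\det(C_J)=\prod_{j\in J}s_j$ whenever $|J|$ is even.

Replace $C$ by $\diag(s)C$.
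All principal minors of even order now equal one.
The minors of order two show that $C$ is skew-symmetric.
A similarity by a sign matrix preserves these properties and lets us assume $C_{1j}=1$ for all $j>1$.
For distinct $i,j,k>1$, the Pfaffian formula gives
\begin{align}
1=\det\bigl(C_{\{1,i,j,k\}}\bigr)=(C_{ij}+C_{jk}+C_{ki})^2.
\end{align}
Consider the tournament with an arc $i\to j$ when $C_{ij}=1$.
The last identity rules out a directed triangle on $i,j,k$, and vertex $1$ lies on none because it is a source.
A tournament without directed triangles is transitive, so $C=\Pi T_n\Pi^\top$ for a permutation matrix $\Pi$.
Undoing the sign changes and the scaling gives the stated form.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:moments}}
\label{app:moments}

\begin{proof}
Each of $\rho(A\circ A)$ and $\rho(|A|)$ is attained on the principal submatrix indexed by some strongly connected component of the directed graph of $\Gamma$.
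None of $\kappa$, $\rho(|A|)$, and $\xi(A)$ increases on passing to a principal submatrix.
We may therefore assume that this graph is strongly connected.
For $n=1$, the claims follow from $\xi(A)=|a_{11}|$, so let $n\ge2$.
Then every $\beta_i$ is positive.

By the Perron--Frobenius theorem, there is a positive vector $d$ with $(A\circ A)d=\rho(A\circ A)d$.
Replace $A$ by $\Lambda^{-1}A\Lambda$, where $\Lambda=\diag(\sqrt{d_i})$.
This preserves every quantity in the theorem and gives
\begin{align}
\label{eq:balanced}
\|a_i\|_2^2=\rho(A\circ A)\qquad\text{for all }i.
\end{align}
Let $g$ be a positive Perron vector of $\Gamma$, so that $\Gamma g\le\kappa g$.

\paragraph{First bound.}
Multiply $A$ by a positive scalar so that $\rho(A\circ A)=\kappa$.
By the Cauchy--Schwarz inequality,
\begin{align}
\sum_{j\ne i}|a_{ij}|\sqrt{g_j}
\le\sqrt{\beta_i\,(\Gamma g)_i}
\le\sqrt{\kappa\beta_i}\,\sqrt{g_i}.
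\end{align}
Thus the numbers $\alpha_i=\sqrt{\kappa\beta_i}$ are admissible.
Lemma~\ref{lem:scalar} with $m=\kappa$ and Theorem~\ref{thm:decomposition} give $\xi(A)\ge1$.
This proves Eq.~\eqref{eq:moment1}.

\paragraph{Second bound.}
Including the diagonal in the same estimate and using Eq.~\eqref{eq:balanced}, we get
\begin{align}
\sum_j|a_{ij}|\sqrt{g_j}
\le\|a_i\|_2\sqrt{g_i+(\Gamma g)_i}
\le\sqrt{(1+\kappa)\,\rho(A\circ A)}\,\sqrt{g_i}.
\end{align}
Since $g$ is positive, it follows that $\rho(|A|)^2\le(1+\kappa)\rho(A\circ A)$.
Together with Eq.~\eqref{eq:moment1}, this proves Eq.~\eqref{eq:moment2}.

\paragraph{Third bound.}
This time, multiply $A$ by a positive scalar so that $\rho(A\circ A)=\rho(|A|)$, and call the common value $r$.
We must show that $\xi(A)\ge1$, and we may assume $|a_{ii}|<1$ for all $i$.
Taking $v$ to be a positive Perron vector of $|A|$ shows that the numbers $\alpha_i=r-|a_{ii}|$ are positive and admissible.
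By Eq.~\eqref{eq:balanced}, $\beta_i=r-a_{ii}^2\ge\alpha_i$.
Hence $K_i\ge1$, and Theorem~\ref{thm:decomposition} proves Eq.~\eqref{eq:moment3}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:distance}}
\label{app:distance}

\begin{proof}
Row $i$ of $M^{-1}$ is orthogonal to every column of $M$ other than column $i$, and its inner product with column $i$ is one.
It therefore equals the orthogonal residual of column $i$ divided by $\delta_i^2$, and it has norm $1/\delta_i$.
The numbers $R_i=t/\delta_i$ satisfy condition (b) of Theorem~\ref{thm:profile} exactly when $t\ge t_*$.

Hence there is $x\ne0$ with $t_*|M^{-1}x|\ge|x|$.
The vector $y=M^{-1}x$ is nonzero and satisfies $|My|\le t_*|y|$.
Put $\Delta_{ii}=(My)_i/y_i$ when $y_i\ne0$, and $\Delta_{ii}=0$ otherwise.
Then $(M-\Delta)y=0$ and $\|\Delta\|_2\le t_*$.

For sharpness, let $0<t<t_*$.
The proof of Theorem~\ref{thm:profile} gives a nonexpansive matrix $A$ with row norms exactly $t/\delta_i$.
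Nonexpansive matrices form an open set.
After a small perturbation and a renormalization of the rows, we may thus assume that $A$ is also nonsingular.
The matrix $M=tA^{-1}$ then has residuals $\delta_1,\dots,\delta_n$.
If $My=\Delta y$ for some $y\ne0$ and some real diagonal $\Delta$ with $\|\Delta\|_2\le t$, then $x=My$ is nonzero and $|x|\le t|y|=|Ax|$.
This contradicts the choice of $A$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:algorithm}}
\label{app:algorithm}

\begin{proof}
Put $L=(1+\eta)^2$ and $m=n-1$.
Each row of $A'$ is the corresponding row of $A$ multiplied by a factor of at most $L$.
It therefore suffices to return $x\ne0$ with $|A'x|\ge|x|$.
This holds if the procedure returns a coordinate vector, so assume $|a'_{ii}|<1$ for all $i$.
Then $\beta_i>0$ and $|c_i|<1$.

The rows of $A'/L$ have norm $\sqrt m$.
Write $\bar a_i=a'_{ii}/L$, $\bar\beta_i=\beta_i/L^2$, and $\bar\alpha_i=(m\bar\beta_i)^{1/2}$, so that $\alpha_i=(1+\eta)L\bar\alpha_i\le8n$.
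Since $1+\alpha_i\le(1+\eta)L(1+\bar\alpha_i)$, Lemma~\ref{lem:scalar} gives
\begin{align}
\label{eq:slack}
K_i\ge\frac{L}{1+\eta}\left(\frac{\bar\beta_i}{\bar\alpha_i}+\frac{\bar a_i^2}{1+\bar\alpha_i}\right)\ge1+\eta.
\end{align}

By the Cauchy--Schwarz inequality, $\sum_{j\ne i}|a'_{ij}|/\alpha_i\le1/(1+\eta)$.
Thus the $\alpha_i$ are admissible with $v_i=1$, and every entry of the stochastic matrix is at least $\eta/((1+\eta)n)\ge\eta/(2n)$.
It follows that $\pi_i\ge\eta/(2n)$.
Eq.~\eqref{eq:weights} gives $|w_i|\le1$ for every sign pattern.
Since $\alpha_i\theta_i=\pi_i$, Eq.~\eqref{eq:input} gives $|x_i|\le2\pi_i$, and so $\|x\|_2^2\le4$ throughout the search.

By Eq.~\eqref{eq:flip}, each flip increases $\|x\|_2^2$ by more than
\begin{align}
4\eta\theta_i\pi_i=\frac{4\eta\pi_i^2}{\alpha_i}\ge\frac{\eta^3}{8n^3}.
\end{align}
There are therefore at most $32n^3\eta^{-3}$ flips.
When the search stops, $\mathcal I_i\ge-\eta\pi_i$ for every $i$.
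Eqs.~\eqref{eq:output} and~\eqref{eq:slack} then give
\begin{align}
\eps_i(A'x)_i\ge\pi_i(1+c_iw_i)\ge\pi_i|c_i+w_i|=|x_i|.
\end{align}
Finally, $\pi_i(1+c_iw_i)>0$, so $x\ne0$.
\end{proof}

\end{document}
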